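\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\Up}{\Upsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf Closed-loop solvability of delayed control problems:\\ A short proof by a resolvent formula}
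\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}\quad A short, self-contained proof is given of the theorem of Meng, Wang and Zhang on optimal feedback for stochastic linear quadratic problems with state and control delays. The hypotheses are theirs: deterministic time-varying coefficients, each bounded or square integrable, nonnegative state weights, and a uniformly positive total control weight. The feedback is also theirs, with gains independent of the initial trajectories and an offset that contains them. The unique solvability of the Riccati system and of the backward system is proved here as well. Once one $n\times n$ matrix function is frozen, the Riccati system is solved by an explicit resolvent, and that function is the limit of a decreasing iteration. The backward system is the transpose of the closed-loop equation. All the gains are read from one identity for a stopped path.

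\section{Introduction}

\subsection{Delayed optimal control problems}

Fix $0\le t_0<T$ and a delay $\delta>0$. Let $W$ be a one-dimensional Brownian motion with augmented filtration $\F$. The state $x\in\R^n$ and the control $u\in\R^m$ obey
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(t)&=[A_1x+A_2y+A_3z+B_1u+B_2\nu+B_3\mu+b](t)\,dt\\
&\quad+[C_1x+C_2y+C_3z+D_1u+\sigma](t)\,dW(t),\qquad t\in(t_0,T),\\
x(t)&=\xi(t-t_0),\quad u(t)=\varsigma(t-t_0),\qquad t\in[t_0-\delta,t_0],
\end{aligned}\right.
\end{equation}
with the delayed variables
\[
y(t)=x(t-\delta),\quad z(t)=\int_{t_0}^tF(t,s)x(s)ds,\quad
\nu(t)=u(t-\delta),\quad \mu(t)=\int_{t_0}^t\tilde F(t,s)u(s)ds .
\]
Writing $|a|_M^2=a^\top Ma$ for a symmetric matrix $M$, the cost is
\begin{equation}\label{cost}
J(t_0,\xi,\varsigma;u)=\E\int_{t_0}^T\big[|x|_{Q_1}^2+|y|_{Q_2}^2+|z|_{Q_3}^2+|u|_{R_1}^2+|\nu|_{R_2}^2\big]dt .
\end{equation}

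\noindent{\bf Problem (P).} Minimize \eqref{cost} over $u\in L^2_\F(t_0,T;\R^m)$, subject to \eqref{state}.

\subsection{Motivations}

Under (A1)--(A2) below, Meng--Wang--Zhang \cite[Theorem 3.6]{MWZ} express the optimal control as an explicit feedback of the present and past state and the past control. Following \cite{MSWZ}, they write a stochastic Volterra equation for $(x,y,z)$. Three tasks then remain.

{\bf I.} A Riccati system has to be solved. In \cite{MWZ} its solvability is quoted from Hamaguchi--Wang \cite{HW2}, which builds on the Lyapunov--Volterra equations of \cite{HW1}. That theory also allows singular kernels and indefinite weights. Related Riccati systems are treated by Wang--Yong--Zhou \cite{WYZ} for differentiable kernels and by Gong--Wang \cite{GW} for bounded kernels. The drift kernel of Problem (P) need not be of either kind.

{\it {\bf (Q1)}: Can the Riccati system be solved directly?}

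{\bf II.} The terms $b$ and $\sigma$ lead to an extended backward stochastic Volterra equation. Its solvability, and the optimality of the resulting Volterra feedback, are also quoted from \cite{HW2}.

{\it {\bf (Q2)}: Does the backward system need a theory of its own?}

{\bf III.} The Volterra feedback has to be converted into a feedback of $x$ and $u$. In \cite{MWZ} this takes a six-step argument, carried out block by block.

{\it {\bf (Q3)}: Can all the gains be obtained at once?}

\subsection{Contributions and novelties}

We prove Theorem 3.6 of \cite{MWZ} under its original hypotheses, together with Theorems 3.3 and 3.5 there, on which its statement depends.

\begin{itemize}
\item The noise enters the Riccati system only through one $n\times n$ matrix function $G$. For frozen $G$, the solution is $(I+SN_t)^{-1}S$, where $S$ does not depend on $t$ and $N_t$ is a Gramian. The Riccati differential equation is then the derivative of an inverse, and its boundary condition follows from causality. We find $G$ by a decreasing iteration, whose limit is a fixed point because two infima commute. No Lyapunov equation and no convergence estimate for kernels is needed. This answers (Q1).
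\item One Neumann series solves the closed-loop equation, and its transpose solves the backward system. This answers (Q2).
\item The forward state of the Volterra equation is the triple $(x,y,z)$ of a single path, obtained by switching off all inputs after time $t$. This answers (Q3).
\end{itemize}

Several ingredients are known. The Volterra formulation is that of \cite{MSWZ,MWZ}. The forward state, and the product-rule identities used below for duality and for completing squares, follow \cite{HW1,HW2}. Resolvent formulas for operator Riccati equations are used by Abi Jaber \cite{AJ}, Abi Jaber--Miller--Pham \cite{AMP} and Abi Jaber--Neuman \cite{AN}. They are the closest precedents for our formula, and \cite{AJ} relates them to the variation formula of Bellman and Krein. For matrix Riccati equations, monotone schemes go back to Wonham \cite{Wo}, and Chen--Li--Zhou \cite{CLZ} iterate deterministic Riccati equations. Our contribution is the proof that results from joining the resolvent formula to a fixed point for $G$, along with the two shortcuts above.

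Section 2 fixes the setting, Section 3 states the results, Section 4 examines two cases, and Section 5 concludes. The proofs of the results of Section 3 are in the Appendix. They use only basic It\^o calculus, martingale representation, and elementary facts on Hilbert--Schmidt operators.

\section{Preliminary}

The space $L^2_\F$ consists of the progressively measurable, square integrable processes. Matrices carry the operator norm, $\top$ denotes both the transpose and the Hilbert adjoint, and $c$ is a generic constant. The hypotheses of \cite{MWZ} are as follows.

\medskip
\noindent{\bf (A1)} The matrix coefficients are deterministic, $A_1,A_2,A_3$ are square integrable on $(0,T)$, and $B_i,C_i,D_1,Q_i,R_i$ are bounded, with $Q_i,R_i$ symmetric. The kernels $F(t,s),\tilde F(t,s)$ are bounded on $0<s<t<T$. The processes $b,\sigma$ are progressively measurable, and $\E[(\int_0^T|b|dt)^2+\int_0^T|\sigma|^2dt]<\infty$. Finally, $\xi\in C([-\delta,0];\R^n)$ and $\varsigma\in L^2(-\delta,0;\R^m)$.

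\smallskip
\noindent{\bf (A2)} $Q_1,Q_2,Q_3\ge0$, and $R(t)\equiv R_1(t)+R_2(t+\delta)\one_{[0,T-\delta)}(t)\ge\lambda I$ for some $\lambda>0$.

\medskip
We choose Borel versions of the coefficients and extend them by zero. The sizes of $B_3$ and $\tilde F$ are immaterial, provided that $B_3\tilde F$ is $n\times m$.

Let $\mathbb L$ be the set of five-tuples $(K_1,K_2,K_3,K_4,v)$ with $v\in L^2_\F(t_0,T;\R^m)$ and deterministic matrix functions $K_i$, where $K_1$ is square integrable on $(t_0,T)$, $K_3$ is bounded, and $K_2,K_4$ are square integrable on $t_0<s<t<T$. The \emph{closed-loop system} is \eqref{state} together with
\begin{equation}\label{loop}
u(t)=K_1(t)x(t)+\int_{t_0}^tK_2(t,s)x(s)ds+K_3(t)x(t-\delta)+\int_{t_0}^tK_4(t,s)u(s)ds+v(t).
\end{equation}
Solutions have $u\in L^2_\F$ and $x$ continuous and adapted, with $\E\sup_t|x(t)|^2<\infty$.

\begin{definition}\label{def}
An \emph{optimal closed-loop strategy} is a five-tuple in $\mathbb L$ for which, for every $(\xi,\varsigma)$, the closed-loop system has a unique solution whose control minimizes \eqref{cost}. The gains $K_i$ do not depend on $(\xi,\varsigma)$, while the offset $v$ may.
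\end{definition}

This is the sense in which \cite[Theorem 3.6]{MWZ} has to be read, since its formula for $v^*$ contains $\xi$ and $\varsigma$. Subsection 4.2 shows that in general no fixed offset serves all initial trajectories.

\begin{lemma}\label{neumann}
Let $\cV$ be a linear operator on $L^2_\F(t_0,T;\R^d)$, or on $L^2(t_0,T;\R^d)$, such that $\E|(\cV Z)(t)|^2\le c\int_{t_0}^t\E|Z(s)|^2ds$ for a.e.\ $t$. Then $I-\cV$ has the bounded inverse $\sum_{j\ge0}\cV^j$.
\end{lemma}

\begin{proof}
Iterating the inequality gives $\|\cV^j\|^2\le(cT)^j/j!$.
\end{proof}

Let $H=L^2(0,T;\R^{3n})$, with inner product $\la\cdot,\cdot\ra$, and let $H_t$ be the subspace of functions vanishing on $(0,t)$. For a kernel $M(s,t)$ with $3n$ rows, defined for $s>t$, put $M_t=M(\cdot,t)\one_{(t,T)}$. This is an element of $H_t$, or a linear map from a Euclidean space into $H_t$, and $M_t^\top f=\int_t^TM(s,t)^\top f(s)ds$.

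\section{The closed-loop solvability of Problem (P)}

\subsection{Problem transformation}

Let $E_1,E_2,E_3$ be the three $3n\times n$ block columns of the identity matrix. Put $\cA=(A_1,A_2,A_3)$, $\cC=(C_1,C_2,C_3)$ and $Q=\operatorname{diag}(Q_1,Q_2,Q_3)$. Define two bounded kernels, both zero for $s\le t$, by
\begin{align*}
\Up(s,t)&=E_1+\one_{\{s>t+\delta\}}E_2+E_3\int_t^sF(s,r)dr,\\
\bB(s,t)&=\Up(s,t)B_1(t)+\Up(s,t+\delta)B_2(t+\delta)+\int_t^T\Up(s,\theta)B_3(\theta)\tilde F(\theta,t)d\theta,\qquad s>t.
\end{align*}
Given $\varphi\in H_{t_0}$ and $(X,u)\in L^2_\F(t_0,T;\R^{3n+m})$, the \emph{forward state} is, for $t_0\le t\le s\le T$,
\begin{equation}\label{Theta}
\begin{aligned}
\Theta(s,t)=\varphi(s)&+\int_{t_0}^t\big[\Up(s,\tau)(\cA X+b)(\tau)+\bB(s,\tau)u(\tau)\big]d\tau\\
&+\int_{t_0}^t\Up(s,\tau)(\cC X+D_1u+\sigma)(\tau)dW(\tau).
\end{aligned}
\end{equation}
The Volterra problem has the state equation and the cost
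\begin{equation}\label{volterra}
X(t)=\Theta(t,t),\qquad \tilde J(t_0,\varphi;u)=\E\int_{t_0}^T\big[|X|_Q^2+|u|_R^2\big]dt.
\end{equation}
By the Cauchy--Schwarz inequality, It\^o's isometry and Lemma \ref{neumann}, each $u$ determines exactly one solution $X$. To connect this problem with Problem (P), set, for $t_0\le s\le t<\alpha\le T$,
\begin{align*}
U(\alpha,t,s)&=\Up(\alpha,s+\delta)B_2(s+\delta)\one_{[t-\delta,T-\delta]}(s)+\int_t^T\Up(\alpha,\theta)B_3(\theta)\tilde F(\theta,s)d\theta,\\
\psi(\alpha,t)&=E_2\,\xi(\alpha-\delta-t_0)\one_{[t_0,t_0+\delta]}(\alpha)+\int_{t\wedge(t_0+\delta)}^{t_0+\delta}\Up(\alpha,\theta)B_2(\theta)\varsigma(\theta-\delta-t_0)d\theta .
\end{align*}

\begin{proposition}\label{transform}
Let {\rm(A1)} hold and take $\varphi=\Up_{t_0}\xi(0)+\psi_{t_0}$. For each control $u$, \eqref{state} has a unique solution, and the column $X=(x,y,z)$ solves \eqref{volterra}. Moreover, $J=\tilde J+c_\varsigma$ with $c_\varsigma=\int_{t_0}^{(t_0+\delta)\wedge T}|\varsigma(t-\delta-t_0)|^2_{R_2(t)}dt$, and for $\alpha>t$,
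\begin{equation}\label{past}
\begin{aligned}
\Theta(\alpha,t)={}&\Up(\alpha,t)x(t)+E_2\,x(\alpha-\delta)\one_{(t_0+\delta,t+\delta]}(\alpha)\\
&+\int_{t_0}^t\big[E_3F(\alpha,s)x(s)+U(\alpha,t,s)u(s)\big]ds+\psi(\alpha,t).
\end{aligned}
\end{equation}
\end{proposition}

\subsection{The solvability of the Riccati system}

As in \cite{HW2,MWZ}, $\Pi(0,T)$ is the following class of pairs $P=(P^{(1)},P^{(2)})$ of $3n\times3n$ matrix functions. The function $P^{(1)}$ is bounded and symmetric. For a.e.\ $(s,r)$, the function $P^{(2)}(s,r,t)=P^{(2)}(r,s,t)^\top$ is absolutely continuous in $t\in[0,s\wedge r]$, and
\begin{equation}\label{p}
p(s,r)\equiv|P^{(2)}(s,r,s\wedge r)|+\int_0^{s\wedge r}|\partial_tP^{(2)}(s,r,t)|dt\quad\text{belongs to }L^2((0,T)^2).
\end{equation}
Such a pair defines self-adjoint operators on $H_t$, bounded uniformly in $t$:
\[
(P_tf)(s)=P^{(1)}(s)f(s)+\int_t^TP^{(2)}(s,r,t)f(r)dr,\qquad s>t.
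\]

To a symmetric $n\times n$ matrix function $G$ we attach
\begin{equation}\label{frozen}
\begin{gathered}
\cR=R+D_1^\top GD_1,\qquad \Xi=-\cR^{-1}D_1^\top G\cC,\qquad \hat Q=Q+\cC^\top G\cC-\Xi^\top\cR\,\Xi,\\
\bA(s,t)=\Up(s,t)\cA(t)+\bB(s,t)\Xi(t),
\end{gathered}
\end{equation}
whenever $\cR$ is invertible. Expanding the squares shows that
\begin{equation}\label{square}
|X|_Q^2+|u|_R^2+|\cC X+D_1u|_G^2=|X|_{\hat Q}^2+|u-\Xi X|_\cR^2 .
\end{equation}
For $P\in\Pi(0,T)$ we use \eqref{frozen} with
\begin{equation}\label{G}
G(t)=\Up_t^\top P_t\Up_t,
\end{equation}
and put $\Gamma(s,t)=-\cR(t)^{-1}(P_t\bB_t)(s)^\top$ and $\Gamma_tf=\int_t^T\Gamma(s,t)f(s)ds$. The \emph{Riccati system} is
\begin{equation}\label{riccati}
P^{(1)}=\hat Q,\qquad \partial_tP^{(2)}(s,r,t)=\Gamma(s,t)^\top\cR(t)\Gamma(r,t),\qquad P^{(2)}(s,t,t)=(P_t\bA_t)(s),
\end{equation}
almost everywhere on $s,r>t$. A solution in $\Pi(0,T)$ is \emph{strongly regular} if $\cR\ge\beta I$ for some $\beta>0$. In that case $G$, $\Xi$ and $\|\Gamma_t\|$ are bounded.

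Let $\bA$ also denote the operator $f\mapsto\int_0^\cdot\bA(\cdot,t)f(t)dt$, and likewise for $\bB$. Let $\hat Q$ act on $H$ by multiplication. For bounded $G\ge0$, define operators on $H$ by
\begin{equation}\label{resolvent}
L=(I-\bA)^{-1},\quad S=L^\top\hat QL,\quad N_t=\int_t^T\bB_\tau\cR(\tau)^{-1}\bB_\tau^\top d\tau,\quad \bP_t=(I+SN_t)^{-1}S.
\end{equation}
The inverses are justified in the Appendix.

\begin{theorem}\label{thm-riccati}
Under {\rm(A1)--(A2)}, the system \eqref{riccati} has exactly one strongly regular solution. Its function $G$ is nonnegative, and $P_tf=\one_{(t,T)}\bP_tf$ for $f\in H_t$, where $\bP_t$ is formed from $G$ by \eqref{resolvent}.
\end{theorem}

The \emph{backward system} is, for $0<t<s<T$,
\begin{equation}\label{backward}
\left\{\begin{aligned}
d\eta(s,t)&=-\big[(P_t\Up_t)(s)b(t)+\Gamma(s,t)^\top k(t)\big]dt+\zeta(s,t)dW(t),\\
\eta(t,t)&=\bA_t^\top\eta_t+(\cC+D_1\Xi)(t)^\top\big(G(t)\sigma(t)+\Up_t^\top\zeta_t\big),\\
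k(t)&\equiv\bB_t^\top\eta_t+D_1(t)^\top\big(G(t)\sigma(t)+\Up_t^\top\zeta_t\big).
\end{aligned}\right.
\end{equation}
A solution is a jointly measurable pair of $\R^{3n}$-valued fields, progressively measurable in $t$, with $\eta(s,\cdot)$ continuous on $[0,s]$ and
\begin{equation}\label{class}
\E\int_0^T\Big[\sup_{t\le s}|\eta(s,t)|^2+\int_0^s|\zeta(s,t)|^2dt\Big]ds<\infty .
\end{equation}

\begin{theorem}\label{thm-backward}
Under {\rm(A1)--(A2)}, for any strongly regular solution $P$ of \eqref{riccati}, the system \eqref{backward} has exactly one solution $(\eta,\zeta)$.
\end{theorem}

\subsection{The closed-loop solvability of Problem (P)}

With these $P$ and $(\eta,\zeta)$, define
\begin{equation}\label{gains}
\begin{aligned}
K_1^*(t)&=\Xi(t)E_1+\Gamma_t\Up_t,\\
K_2^*(t,s)&=\Xi(t)E_3F(t,s)+\Gamma(s+\delta,t)E_2\one_{[t-\delta,T-\delta]}(s)+\Gamma_t[E_3F(\cdot,s)],\\
K_3^*(t)&=\Xi(t)E_2,\qquad K_4^*(t,s)=\Gamma_tU(\cdot,t,s),\qquad v^*(t)=\Gamma_t\psi_t-\cR(t)^{-1}k(t),
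\end{aligned}
\end{equation}
and
\begin{equation}\label{value}
\tilde V(t_0,\varphi)=\la P_{t_0}\varphi,\varphi\ra+2\E\la\eta_{t_0},\varphi\ra+\E\int_{t_0}^T\big[|\sigma|_G^2+2\la\eta_t,\Up_tb\ra+2\la\zeta_t,\Up_t\sigma\ra-|k|^2_{\cR^{-1}}\big]dt .
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A2)} and fix $t_0\in[0,T)$. Then \eqref{gains} is an optimal closed-loop strategy in the sense of Definition \ref{def}. For every $(\xi,\varsigma)$, its outcome is the only optimal control of Problem {\rm(P)}. The minimal cost is $\tilde V(t_0,\varphi)+c_\varsigma$, with $\varphi$ and $c_\varsigma$ as in Proposition \ref{transform}.
\end{theorem}

\begin{remark}\label{dictionary}
These are the equations and the strategy of \cite{MWZ}, in shorter notation. That paper uses
\[
\Pi(s,t,\theta)=\Big(\frac{\Up(s,t)}{s-t},\frac{\Up(s,t+\delta)}{s-t},\Up(s,\theta)\Big),\qquad
\mathcal B(\theta,t)=\begin{pmatrix}B_1(t)\\B_2(t+\delta)\\B_3(\theta)\tilde F(\theta,t)\end{pmatrix},
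\]
so that $\int_t^s\Pi(s,t,\theta)\mathcal B(\theta,t)d\theta=\bB(s,t)$. By Fubini's theorem, its functions $\mathcal G_i$ satisfy
\[
\mathcal G_1=G,\qquad \mathcal G_2(s,t)=(P_t\Up_t)(s),\qquad \int_t^T\mathcal G_3(s,t,\theta)\mathcal B(\theta,t)d\theta=(P_t\bB_t)(s),
\]
and $\mathcal G_3$ occurs only through this integral. Its Riccati and backward systems are therefore \eqref{riccati} and \eqref{backward}, with $\Xi^*=\Xi$ and $\Gamma^*=\Gamma$. Its strategy becomes
\[
K_i^*=-\cR^{-1}K_i^{(1)}+\Gamma_tK_i^{(2)},\qquad v^*=-\cR^{-1}v^{(1)}+\Gamma_tv^{(2)}.
\]
For $i=1,2,3$ this is \eqref{gains} term by term. Writing out the three blocks of $\Up$ gives $K_4^{(2)}=U$ and $v^{(2)}=\psi$, while $K_4^{(1)}=0$ and $v^{(1)}=k$. Here the integral $\int_t^{\alpha-\delta}$ in $K_4^{(2)}$ is zero when $\alpha-\delta<t$, as in Step 1 of the proof in \cite{MWZ}. The additional factors $\one_{(0,T-\delta)}(t)$ there are implied by the other indicators.

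If $b=\sigma=0$, then $\eta=\zeta=0$, and the minimal cost is $\la P_{t_0}\varphi,\varphi\ra+c_\varsigma$. This is \cite[Corollary 3.7]{MWZ}, except that the constant $c_\varsigma$ is omitted there.
\end{remark}

\section{Important cases}

\subsection{Case I: Systems with additive noise}

Let (A1)--(A2) hold with $\cC=0$ and $D_1=0$. Then $\cR=R$, $\Xi=0$, $\hat Q=Q$ and $\bA(s,t)=\Up(s,t)\cA(t)$, whatever $G$ is. Thus \eqref{resolvent} gives the Riccati solution, and hence the four gains, directly from the coefficients.

\subsection{Case II: A scalar system with state delay}

This case shows why the offset must be allowed to contain the initial trajectory. Take $t_0=0$, $T=\delta=1$, $\varsigma=0$, $\dot x=y+u$ and $J=\E\int_0^1(x^2+u^2)dt$. By Jensen's inequality the optimal control is deterministic, and the first-order condition is $u(t)=-\int_t^1x(s)ds$. Hence $\dot u=x$, $\ddot u=u+y$ and $u(1)=0$.

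Suppose that one fixed element of $\mathbb L$ were optimal for all $\xi$. The choice $\xi=0$ forces $v=0$. Now take a nonzero $\xi\ge0$ that vanishes on $[-1,-\frac12]$ and at $0$. On $[0,\frac12]$ the closed-loop system is homogeneous, so $x=u=0$ there by Gronwall's inequality. Then $u(1)=\int_{1/2}^1\sinh(1-s)\xi(s-1)ds>0$, a contradiction.

\section{Concluding remarks}

The matrix $G(t)$ measures the least cost of a jump of $x$ at time $t$. When the noise is charged at this price, the Riccati system belongs to a deterministic least-squares problem, which one operator inverse solves. The monotone iteration uses the signs in (A2). We do not treat the indefinite weights or the singular kernels of \cite{HW2}, which the theorem of \cite{MWZ} does not require.

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

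\begin{proof}[\bf The proof of Proposition \ref{transform}]
For a path $f$ on $[t_0-\delta,T]$ and $s\ge t_0$, put
\[
(\Lambda f)(s)=E_1f(s)+E_2f(s-\delta)+E_3\int_{t_0}^sF(s,r)f(r)dr .
\]
With $\one_\tau=\one_{(\tau,\infty)}$ we have $\Lambda(\one_\tau a)=\Up_\tau a$ for $\tau\ge t_0$ and $a\in\R^n$. For any $(X,u)\in L^2_\F$, with $u$ extended by its initial trajectory, set
\begin{align*}
\ell(t)&=\int_{t_0}^t(\cA X+b)d\tau+\int_{t_0}^t(\cC X+D_1u+\sigma)dW,\\
\rho(\theta,t)&=B_2(\theta)u(\theta-\delta)\one_{\{\theta\le t+\delta\}}+B_3(\theta)\int_{t_0}^t\tilde F(\theta,r)u(r)dr .
\end{align*}
Let $x^t$ be the path with all inputs switched off after time $t$. That is, $x^t(s)=\xi(s-t_0)$ for $s\le t_0$, and
\[
x^t(s)=\xi(0)+\ell(s\wedge t)+\int_{t_0}^{s\wedge t}B_1u\,d\theta+\int_{t_0}^s\rho(\theta,t)d\theta,\qquad s\ge t_0 .
\]
The path $x\equiv x^T$ is continuous and adapted, with $\E\sup|x|^2<\infty$. It is the integrated right side of \eqref{state}, with $X$ in place of $(x,y,z)$. So the solutions of \eqref{state} correspond exactly to the solutions of $X=\Lambda x$.

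We write $x^t$ in two ways, first by Fubini's theorem and then by splitting at time $t$:
\begin{align}
x^t&=x^{t_0}+\int_{t_0}^t\one_\tau\,d\ell(\tau)+\int_{t_0}^t\Big[\one_\tau B_1(\tau)+\one_{\tau+\delta}B_2(\tau+\delta)+\int_\tau^T\one_\theta B_3(\theta)\tilde F(\theta,\tau)d\theta\Big]u(\tau)d\tau,\label{way1}\\
x^t&=x\one_{[t_0-\delta,t]}+\one_tx(t)+\int_t^T\one_\theta\,\rho(\theta,t)d\theta .\label{way2}
\end{align}
Apply $\Lambda$, which replaces each $\one_\tau$ by $\Up_\tau$ (by the stochastic Fubini theorem in the $d\ell$ term). From \eqref{way2} we get, for $\alpha>t$,
\[
(\Lambda x^t)(\alpha)=E_2x(\alpha-\delta)\one_{\{\alpha\le t+\delta\}}+E_3\int_{t_0}^tF(\alpha,s)x(s)ds+\Up(\alpha,t)x(t)+\int_t^T\Up(\alpha,\theta)\rho(\theta,t)d\theta .
\]
The values of $x$ and $u$ before $t_0$ contribute $\psi(\alpha,t)$, so this is the right side of \eqref{past}. In particular $\Lambda x^{t_0}=\varphi$. Now \eqref{way1} gives $(\Lambda x^t)(s)=\Theta(s,t)$, which proves \eqref{past}. Since $x^t=x$ up to time $t$, we also have $\Theta(t,t)=(\Lambda x)(t)$. Hence \eqref{state} is equivalent to the uniquely solvable equation in \eqref{volterra}. Shifting time by $\delta$ in the $\nu$ term of \eqref{cost} gives $J=\tilde J+c_\varsigma$.
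\end{proof}

\begin{proof}[\bf The proof of Theorem \ref{thm-riccati}: existence]
Let $G\ge0$ be any bounded Borel function on $[0,T]$. Then $\cR\ge\lambda I$, the functions $\Xi,\hat Q$ are bounded, and $\hat Q\ge0$ by \eqref{square} with $u=\Xi X$. Since $|\bA(s,t)|\le c(1+|\cA(t)|)$, the operator $\bA$ is Hilbert--Schmidt, and Lemma \ref{neumann} gives $L=\sum_j\bA^j$. In particular $LH_t\subset H_t$. As $S,N_t\ge0$, the operator $I+S^{1/2}N_tS^{1/2}$ is invertible. Hence so is $I+SN_t$, and
\[
\bP_t=S^{1/2}(I+S^{1/2}N_tS^{1/2})^{-1}S^{1/2}.
\]
Thus $0\le\bP_t\le S$, and $\bP_t$ is norm continuous in $t$.

\smallskip
\emph{Step 1: $\bP_t$ is the value of a deterministic problem.} For $\varphi\in H_t$, consider the convex functional
\[
w\longmapsto\la S(\varphi+\bB w),\varphi+\bB w\ra+\int_t^T|w|_\cR^2\,d\tau
\]
of $w\in L^2(t,T;\R^m)$, extended by zero. At $w(\tau)=-\cR(\tau)^{-1}\bB_\tau^\top\bP_t\varphi$ we have $\bB w=-N_t\bP_t\varphi$, and therefore $S(\varphi+\bB w)=\bP_t\varphi$. So the gradient vanishes there, and the minimum is $\la\bP_t\varphi,\varphi\ra$.

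Substitute $X=L(\varphi+\bB w)$ and $u=w+\Xi X$. The pairs so obtained are exactly the deterministic square integrable pairs on $(t,T)$ with
\begin{equation}\label{det}
X(s)=\varphi(s)+\int_t^s\big[\Up(s,\tau)\cA(\tau)X(\tau)+\bB(s,\tau)u(\tau)\big]d\tau .
\end{equation}
The first term of the functional is $\int_t^T|X|^2_{\hat Q}ds$. By \eqref{square},
\begin{equation}\label{min}
\la\bP_t\varphi,\varphi\ra=\min_{(X,u)\text{ obeying }\eqref{det}}\ \int_t^T\big[|X|_Q^2+|u|_R^2+|\cC X+D_1u|_G^2\big]ds .
\end{equation}
The constraint \eqref{det} does not involve $G$.

\smallskip
\emph{Step 2: the choice of $G$.} Put $\Phi(G)(t)=\Up_t^\top\bP_t\Up_t$. This function is nonnegative and continuous. By \eqref{min} with $\varphi=\Up_ta$, the map $\Phi$ preserves the pointwise order of symmetric matrices. For this $\varphi$ and $u=0$, Gronwall's inequality gives $|X(s)|\le c|a|$. Hence
\[
\Phi(G)(t)\le\kappa\Big(1+\int_t^T|G(s)|ds\Big)I,
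\]
with $\kappa>0$ independent of $t$ and $G$. The function $G^0(t)=\kappa e^{\kappa(T-t)}I$ therefore satisfies $\Phi(G^0)\le G^0$. The iterates $G^{j+1}=\Phi(G^j)$ decrease pointwise to a bounded Borel function $G\ge0$.

For fixed $(X,u)$, the integral in \eqref{min} with weight $G^j$ decreases to the one with weight $G$. The infima over $j$ and over $(X,u)$ commute, so
\[
a^\top\Phi(G)(t)a=\inf_ja^\top\Phi(G^j)(t)a=a^\top G(t)a .
\]
From now on $G$ is this fixed point.

\smallskip
\emph{Step 3: the differential equation.} The resolvent identity reads $\bP_{t'}-\bP_t=\bP_{t'}(N_t-N_{t'})\bP_t$. The integrand of $N_t$ is bounded in the Hilbert--Schmidt norm. So $\bP_t-S$ is Lipschitz in that norm, vanishes at $T$, and has the derivative $\bP_t\bB_t\cR(t)^{-1}\bB_t^\top\bP_t$ for a.e.\ $t$.

Since $L=I+\bA L$, the self-adjoint operator $S-\hat Q$ is Hilbert--Schmidt. Let $S^{(2)}$ be its kernel, and let $q\in L^2((0,T)^2)$ be a jointly measurable version of $q(s,t)=(\bP_t\bB_t)(s)$. Then, for every $t\in[0,T]$, the operator $\bP_t-\hat Q$ has the kernel
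\[
P^{(2)}(s,r,t)\equiv S^{(2)}(s,r)-\int_t^Tq(s,\tau)\cR(\tau)^{-1}q(r,\tau)^\top d\tau,\qquad (s,r)\in(0,T)^2.
\]
Its supremum and its total variation in $t$ are both at most
\begin{equation}\label{dom}
|S^{(2)}(s,r)|+\lambda^{-1}\|q(s,\cdot)\|_{L^2}\|q(r,\cdot)\|_{L^2},
\end{equation}
which is square integrable in $(s,r)$. Put $P^{(1)}=\hat Q$ and restrict $P^{(2)}$ to $t\le s\wedge r$. This gives $P\in\Pi(0,T)$ with $P_tf=\one_{(t,T)}\bP_tf$ on $H_t$. Because $\Up_t$ and $\bB_t$ map into $H_t$, we have $\Up_t^\top P_t\Up_t=\Phi(G)(t)=G(t)$, and $(P_t\bB_t)(s)=q(s,t)$ for $s>t$. Thus \eqref{G} and the first two equations of \eqref{riccati} hold.

\smallskip
\emph{Step 4: the boundary condition.} The operators $\hat Q$ and $L^\top$ preserve $H_t^\perp$, and $N_t$ vanishes on it. Hence, for $f\in H_t^\perp$,
\[
\bP_t(I-\bA)f=(I+SN_t)^{-1}L^\top\hat Qf=L^\top\hat Qf\in H_t^\perp .
\]
So the kernel of $\bP_t(I-\bA)-\hat Q$ vanishes for a.e.\ $(s,r)$ with $r<t<s$. In terms of the unrestricted kernel of Step 3,
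\[
P^{(2)}(s,r,t)=\hat Q(s)\bA(s,r)+\int_r^TP^{(2)}(s,\alpha,t)\bA(\alpha,r)d\alpha .
\]
For a.e.\ $(s,r)$ with $r<s$, this holds for all rational $t\in(r,s)$ at once. Let $t\downarrow r$. By continuity in $t$ and the bound \eqref{dom}, we obtain $P^{(2)}(s,r,r)=(P_r\bA_r)(s)$. This is the last equation of \eqref{riccati}.
\end{proof}

Uniqueness is proved after Lemma \ref{verify}. Until then, $P$ is any strongly regular solution. We use the variables $w=u-\Xi X$ and $Z=(X,w)$, and put $\bM=(\bA,\bB)$ and $\cD=(\cC+D_1\Xi,D_1)$. Then \eqref{Theta} reads
\begin{equation}\label{dTheta}
d\Theta(s,t)=\big[\bM(s,t)Z(t)+\Up(s,t)b(t)\big]dt+\Up(s,t)(\cD Z+\sigma)(t)dW(t),\qquad\Theta(s,t_0)=\varphi(s).
\end{equation}
Here $\cD$ is bounded and $|\bM(s,t)|\le c(1+|\cA(t)|)$. Write $\Theta=\Theta^Z+\bar\Theta$, where $\Theta^Z$ is the part linear in $Z$, and define
\[
(\cV Z)(t)=\big(\Theta^Z(t,t),\ \Gamma_t\Theta^Z_t\big).
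\]
We have $\E|\Theta^Z(s,t)|^2\le c\int_{t_0}^t\E|Z|^2d\tau$, uniformly in $s$. By Lemma \ref{neumann}, $I-\cV$ is invertible on $L^2_\F(t_0,T;\R^{3n+m})$.

We also record a bound for fixed $Z$. The $L^2(\Omega)$ norms of $\sup_t|\Theta(s,t)|$, of the $L^1(dt)$ norm of each drift term in \eqref{dTheta}, and of the $L^2(dt)$ norm of its diffusion coefficient are all at most
\begin{equation}\label{bound}
c\,(1+|\varphi(s)|).
\end{equation}

\begin{proof}[\bf The proof of Theorem \ref{thm-backward}]
Take any $Y=(h,k)\in L^2_\F(0,T;\R^{3n+m})$, and let $\chi(s,t)$ be the bracket in the first line of \eqref{backward}. Since $\|\chi_t\|\le c(|b(t)|+|k(t)|)$, Minkowski's inequality gives $\E\int_0^T(\int_0^s|\chi(s,t)|dt)^2ds<\infty$. For a.e.\ $s$, martingale representation of $h(s)+\int_0^s\chi(s,t)dt$ yields the unique solution of that line with $\eta(s,s)=h(s)$. By Doob's inequality and It\^o's isometry,
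\[
\E\Big[\sup_{t\le s}|\eta(s,t)|^2+\int_0^s|\zeta(s,t)|^2dt\Big]\le c\,\E\Big[|h(s)|^2+\Big(\int_0^s|\chi(s,t)|dt\Big)^2\Big].
\]
Approximation of the data by simple functions of $s$ gives jointly measurable versions, and \eqref{class} follows. Define
\[
(\cT Y)(t)=\bM_t^\top\eta_t+\cD(t)^\top\big(G(t)\sigma(t)+\Up_t^\top\zeta_t\big).
\]
The right side lies in $L^2_\F$ for every pair obeying \eqref{class}, because $\sup_t\E\|\eta_t\|^2<\infty$ and $\cA\in L^2$. The solutions of \eqref{backward} thus correspond exactly to the fixed points of the affine map $\cT$.

Apply It\^o's product rule to $\eta(s,t)^\top\Theta(s,t)$ on $t\in[t_0,s]$, take expectations and integrate in $s$. By \eqref{bound} and the estimates above, the stochastic integrals have mean zero and Fubini's theorem applies. For all $Y$ and $Z$ we get
\begin{equation}\label{dual}
\begin{aligned}
&\E\int_{t_0}^T\big[h^\top\Theta(t,t)+k^\top\Gamma_t\Theta_t+\la P_t\Up_tb,\Theta_t\ra+\sigma^\top G\cD Z\big]dt\\
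&\qquad=\E\la\eta_{t_0},\varphi\ra+\E\int_{t_0}^T\big[Z^\top\cT Y+\la\eta_t,\Up_tb\ra+\la\zeta_t,\Up_t\sigma\ra\big]dt .
\end{aligned}
\end{equation}
The linear part of $\cT$ is obtained by setting $b=\sigma=0$. With also $t_0=0$ and $\varphi=0$, identity \eqref{dual} says that this linear part is $\cV^\top$. Since $I-\cV$ is invertible, so is $I-\cV^\top$. Hence $\cT$ has exactly one fixed point.
\end{proof}

\begin{lemma}\label{verify}
Assume {\rm(A1)--(A2)}. Let $P$ be a strongly regular solution, let $(\eta,\zeta)$ solve \eqref{backward}, and let $t_0\in[0,T)$ and $\varphi\in H_{t_0}$. Every solution $(X,u)$ of \eqref{volterra} satisfies
\begin{equation}\label{identity}
\tilde J(t_0,\varphi;u)=\tilde V(t_0,\varphi)+\E\int_{t_0}^T\big|u-\Xi X-\Gamma_t\Theta_t+\cR^{-1}k\big|_\cR^2\,dt .
\end{equation}
Exactly one of these solutions satisfies
\begin{equation}\label{feedback}
u=\Xi X+\Gamma_t\Theta_t-\cR^{-1}k .
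\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's product rule in $t$ to $\Theta(s,t)^\top P^{(1)}(s)\Theta(s,t)$ on $[t_0,s]$, and to $\Theta(s,t)^\top P^{(2)}(s,r,t)\Theta(r,t)$ on $[t_0,s\wedge r]$. Take expectations, integrate in $s$ and in $(s,r)$ respectively, and add. By \eqref{p} and \eqref{bound}, the stochastic integrals have mean zero. The other terms are absolutely integrable, with bounds $c(1+|\varphi(s)|)^2$ and $c\,p(s,r)(1+|\varphi(s)|)(1+|\varphi(r)|)$, so Fubini's theorem applies. Using $\Theta(t,t)=X(t)$, the symmetry of $P^{(2)}$ and \eqref{riccati}, we find
\begin{align*}
\E\int_{t_0}^T\big[|X|_{\hat Q}^2+2\la\Theta_t,P_t\bA_tX\ra\big]dt
=\la P_{t_0}\varphi,\varphi\ra+\E\int_{t_0}^T\big[&|\Gamma_t\Theta_t|_\cR^2+|\cD Z+\sigma|_G^2\\
&+2\la\Theta_t,P_t(\bA_tX+\bB_tw+\Up_tb)\ra\big]dt .
\end{align*}
The terms with $\bA_t$ cancel, and $\la\Theta_t,P_t\bB_tw\ra=-w^\top\cR\Gamma_t\Theta_t$. By \eqref{square}, the integrand of $\tilde J$ is $|X|_{\hat Q}^2+|w|_\cR^2-|\cD Z|_G^2$. With $e=w-\Gamma_t\Theta_t$, it follows that
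\[
\tilde J=\la P_{t_0}\varphi,\varphi\ra+\E\int_{t_0}^T\big[|e|_\cR^2+|\sigma|_G^2+2\la P_t\Up_tb,\Theta_t\ra+2\sigma^\top G\cD Z\big]dt .
\]
In \eqref{dual} we now have $\cT Y=Y$ and $\Theta(t,t)=X(t)$. The terms $h^\top X$ cancel, and
\[
\E\int_{t_0}^T\big[\la P_t\Up_tb,\Theta_t\ra+\sigma^\top G\cD Z\big]dt=\E\la\eta_{t_0},\varphi\ra+\E\int_{t_0}^T\big[k^\top e+\la\eta_t,\Up_tb\ra+\la\zeta_t,\Up_t\sigma\ra\big]dt .
\]
Substituting this and completing the square in $e$ gives \eqref{identity}.

Finally, \eqref{volterra} and \eqref{feedback} together say that
\[
((I-\cV)Z)(t)=\big(\bar\Theta(t,t),\ \Gamma_t\bar\Theta_t-\cR(t)^{-1}k(t)\big).
\]
The right side is a given element of $L^2_\F$, so there is exactly one solution.
\end{proof}

\begin{proof}[\bf The proof of Theorem \ref{thm-riccati}: uniqueness]
The system \eqref{riccati} does not involve $b$ or $\sigma$, so we may take both to be zero. Then $\eta=\zeta=0$, and Lemma \ref{verify} gives $\la P_t\varphi,\varphi\ra=\min_u\tilde J(t,\varphi;u)$ for all $t\in[0,T)$ and $\varphi\in H_t$. Hence all strongly regular solutions have the same self-adjoint operators $P_t$. These determine the three right sides of \eqref{riccati}, which in turn determine $P^{(1)}$ and, by symmetry and integration in $t$, $P^{(2)}$.
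\end{proof}

\begin{proof}[\bf The proof of Theorem \ref{main}]
The functions $\Xi$, $\cR^{-1}$, $\|\Gamma_t\|$, $\Up$, $F$, $U$ and $\psi$ are bounded. So $K_1^*,K_3^*,K_4^*$ are bounded, and $K_2^*$ is a bounded function plus a shifted block of the square integrable kernel $\Gamma$. Also $v^*\in L^2_\F$, since $k\in L^2_\F$. Thus \eqref{gains} lies in $\mathbb L$, and only its term $\Gamma_t\psi_t$ involves $(\xi,\varsigma)$.

Let $(x,u)$ be any solution of \eqref{state}. Apply $\Gamma_t$ to \eqref{past}, substitute $\alpha=s+\delta$ in the second term, and add $\Xi X-\cR^{-1}k$, where $X=E_1x+E_2y+E_3z$. This gives
\[
\Xi X+\Gamma_t\Theta_t-\cR^{-1}k=K_1^*x(t)+\int_{t_0}^tK_2^*(t,s)x(s)ds+K_3^*x(t-\delta)+\int_{t_0}^tK_4^*(t,s)u(s)ds+v^*.
\]
By Proposition \ref{transform}, the closed-loop system is therefore equivalent to \eqref{volterra} with \eqref{feedback}. By Lemma \ref{verify} it has exactly one solution $(x^*,u^*)$. Since $J=\tilde J+c_\varsigma$ and $\cR\ge\lambda I$, identity \eqref{identity} shows that $J(t_0,\xi,\varsigma;u)\ge\tilde V(t_0,\varphi)+c_\varsigma$ for every control $u$, with equality if and only if $u=u^*$.
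\end{proof}

\end{document}
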